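# Beyond Exact Rank: Randomly Initialized Rank-Two LoRA Can Need Linearly Many Shared Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Measured LoRA paths keep almost all their energy in a few shared input directions. We show that low adapter rank and random initialization do not force this concentration. For every large odd input dimension $d$, we construct a fixed-feature regression problem with condition number polynomial in $d$ and polynomially small targets. On this problem, rank-two gradient descent from the standard Gaussian initialization visits $(1/2-o(1))d$ orthogonal input directions in turn, with probability $1-o(1)$. This takes polynomially many steps at any fixed step size up to half the inverse norm of the feature second moment. Approximating $d^2$ equally spaced checkpoints to relative error $\varepsilon$ requires $(1-\varepsilon^2+o(1))d/2$ shared directions. Conversely, at fixed tolerance, a stable and polynomially bounded run of adapter rank $r$ and target rank $r_\star$ needs only $O((r+r_\star)\log^2 d)$ directions. At adapter rank two, the target rank therefore determines the worst-case effective dimension up to logarithms. The lower bound concerns exact full-batch gradient descent.

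## 1 Introduction

Low-rank adaptation (LoRA) trains a weight correction $BA$ of small rank (Hu et al., 2022). The row space of $A$ moves during training, so a subspace that serves all checkpoints can be much larger than one that serves the last. Anonymous (2027) formalized this shared dimension and found a gap between theory and measurement. Their rank-one regression run spans $d-1$ directions outside its initialization. In their language-model runs, about three directions or fewer hold 99% of the path energy. The regression example does not show that concentration can fail: its initialization is aligned with the target, and its additional singular values can be tiny.

There are reasons to expect a general theorem on the side of the measurements. Trajectories of linear regression have rapidly decaying spectra (Mao et al., 2025). Linear networks are usually described as acquiring their features once and keeping them (Saxe et al., 2014; Gidel et al., 2019). We ask: *do low adapter rank and random initialization force a LoRA path to be compressible, and if they do not, what does?*

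Random initialization is the main obstacle to a lower bound. It gives every feature a seed of size about $d^{-1/2}$, so the fastest-growing feature should take over before the others become visible. For many features to appear in turn, worse features must hold exponentially larger seeds than better ones. We show that gradient descent can create this ordering itself. One hidden unit first makes a feature useful to the other unit and later makes it redundant. The remaining features decay and then regrow at slightly different rates, and they return in order from worst to best.

We make three contributions, all in the fixed-feature regression model of Anonymous (2027):

- We give polynomially conditioned data, with polynomially small targets, on which randomly initialized rank-two gradient descent has effective dimension linear in $d$. The data depend on neither the initialization nor the step size (Section 3.1).
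- On the same data, projection onto any subspace of dimension $o(d)$ removes asymptotically at least half of the loss reduction at almost all checkpoints (Section 3.1).
- We bound the effective dimension of stable, polynomially bounded runs through the target rank. The bound holds at every adapter rank and is tight up to logarithms at rank two (Section 3.2).

## 2 Related Work

**Shared subspaces of training paths.** Anonymous (2027) introduced the path complexities used here and proved the exact-rank separation. Their approximation bound assumes an aligned rank-one target and clustered feature eigenvalues. Wei et al. (2026) extrapolate training from low-rank trajectories. Liu et al. (2026) study how baseline subtraction and gradient noise affect the spectrum and rotation of a LoRA update. We determine how large the effective shared dimension can be under the standard initialization.

**Spectral decay.** Mao et al. (2025) bound the principal components of linear-regression trajectories through displacement structure (Beckermann & Townsend, 2017). Our upper bound uses the related classical idea of approximating an analytic function on dyadic intervals. It allows the time-varying, noncommuting coefficients that factor training produces.

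**Saddles in linear networks.** The least-squares landscape of a two-layer linear network has no spurious local minima (Baldi & Hornik, 1989). Existing accounts describe a passage through saddles of increasing rank (Gidel et al., 2019; Jacot et al., 2021; Martin et al., 2026). Ye & Du (2021) prove polynomial convergence from random initialization for matrix factorization. Du et al. (2017) force randomly initialized gradient descent through many saddles by designing the objective function. Our objective is ordinary least squares, and only the data are designed.

**Delayed loss of stability.** A mode that has contracted for a long time needs a comparable time to reappear after it becomes unstable (Neishtadt, 1987; Scilla & Solombrino, 2017). A crossing of two eigenvalues changes this delay (Kaklamanos et al., 2022). We use that known effect inside each feature block. We also use variable projection (Golub & Pereyra, 1973), the approximate conservation of layer imbalance (Du et al., 2018), and a flow close to that of Oja (1982). Our contribution is to produce the required change of stability inside one descent run and to control it from a random start.

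## 3 Effective Dimension under Random Initialization

Let $X\in\mathbb R^{n\times d}$ contain the features and $Y\in\mathbb R^{n\times d_{\rm out}}$ the targets. Write

$$\mathcal L(M)=\frac1{2n}\|XM^\top-Y\|_F^2,\qquad H=X^\top X/n,\qquad Z=Y^\top X/n .$$

The update at step $t$ is $M_t=B_tA_t$, where $A_t\in\mathbb R^{r\times d}$. With $U_t=A_t^\top$, simultaneous gradient descent reads

$$U_{t+1}=U_t+\eta(Z^\top B_t-HU_tB_t^\top B_t),\qquad B_{t+1}=B_t+\eta(ZU_t-B_tU_t^\top HU_t).\tag{1}$$

The *standard initialization* has $B_0=0$ and independent $\mathcal N(0,1/d)$ entries in $A_0$.

We follow the definitions of Anonymous (2027), with equal checkpoint weights. The *total path* is the vertical stack of the saved matrices $M_t$. The *hidden path* stacks $M_t(I-\Pi_0)$, where $\Pi_0$ projects onto the row space of $A_0$. For either stack, $C^{\rm eff}_{\rm path}(\varepsilon)$ is the smallest rank that approximates it to relative Frobenius error $\varepsilon$.

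### 3.1 Rank Two Can Spread Its Energy over Half the Input Space

**Theorem 1** (Linear effective dimension). *There is an absolute constant $c$ with the following property. For each sufficiently large $d=2k+3$, there are a dataset with $n=d_{\rm out}=d$, orthonormal vectors $q_1,\dots,q_k$, and numbers $\lambda>0$ and $T_0\le d^c$, with*

$$d^{-c}I\preceq H\preceq I,\qquad d^{-c}\le\|Y\|_F\le1 .$$

*Take any $\eta\in(0,1/2]$ and run (1) with $r=2$ from the standard initialization. Save the $\ell=d^2$ checkpoints $t_i=\lfloor iT_0/(\eta\ell)\rfloor$, $1\le i\le\ell$. The following hold with probability $1-o(1)$.*

1. *Every checkpoint has $\|M_t\|_F=(1+o(1))\lambda$. For all but $o(k)$ indices $j$, there are $(1+o(1))\ell/k$ consecutive checkpoints at which $\|M_t(I-q_jq_j^\top)\|_F=o(\lambda)$.*
2. *For each fixed $\varepsilon\in(0,1)$, both the total and the hidden path satisfy*
$$C^{\rm eff}_{\rm path}(\varepsilon)=(1-\varepsilon^2+o(1))\,d/2 .$$
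3. *For every subspace $S$ of dimension $o(d)$, even one chosen after training, all but $o(\ell)$ checkpoints satisfy*
$$\mathcal L(0)-\mathcal L(M_t\Pi_S)\le\big(\tfrac12+o(1)\big)\big(\mathcal L(0)-\mathcal L(M_t)\big).$$

*The $o(1)$ terms are uniform in $\eta$.*

Retaining 99% of the energy thus takes about $0.495\,d$ directions. Uniformity in $\eta$ shows that the effect does not come from large steps. Section 4 gives the dataset, and Appendices A–D give the proof.

### 3.2 The Target Rank Limits the Path

The construction uses a target of full rank. The next result shows that a large target rank is necessary. Put $r_\star=\operatorname{rank}Z$.

**Theorem 2** (A subspace known before training). *Consider (1) at any rank $r$, from any initialization, with step sizes $\eta_t\ge0$ satisfying $\eta_t\|H\|\|B_t\|^2\le1$ for $t<T$. Let*

$$\Gamma=\|A_0\|_F+\sum_{t<T}\eta_t\|Z^\top B_t\|_F .$$

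*For each $\delta\in(0,1/2]$, there is a subspace $S$, determined by $(X,Y,A_0,T,\delta)$ and containing the rows of $A_0$, such that*

$$\dim S=O\big((r+r_\star)\log(2T)\log(1/\delta)\big),\qquad \max_{t\le T}\|A_t(I-\Pi_S)\|_F\le\delta\,\Gamma .$$

Call a run *stable* if it satisfies this step-size condition. Call it *polynomially bounded* if $T$, $\Gamma\max_t\|B_t\|$, and the reciprocal norm of the stack under consideration are $d^{O(1)}$.

**Corollary 1** (The worst case at rank two). *Fix $\varepsilon\in(0,1/2)$. Every stable, polynomially bounded run has*

$$C^{\rm eff}_{\rm path}(\varepsilon)=O\big((r+r_\star)\log^2d\big).$$

*Conversely, let $r=2$ and $\eta=1/2$. For every large odd $r_\star$ and every $d\ge r_\star$, some dataset of target rank $r_\star$ has the following property. With probability $1-o(1)$ as $r_\star\to\infty$, the standard initialization gives a stable, polynomially bounded run whose hidden path, at equally spaced checkpoints, satisfies*

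$$C^{\rm eff}_{\rm path}(\varepsilon)\ge(1-4\varepsilon^2-o(1))\,r_\star/2 .$$

The exact-rank example of Anonymous (2027) has $r=r_\star=1$. Its stable, polynomially bounded runs therefore have effective dimension $O(\log^2d)$, although their exact dimension can be $d-1$. Appendix E proves both results.

## 4 From One Hidden Unit to a Cascade of Features

We now give the dataset and the three propositions that reduce its training run to a simple system.

### 4.1 The Dataset

Name the coordinate vectors $e_0,e_1,e_2,p_1,q_1,\dots,p_k,q_k$. The pair $(p_j,q_j)$ is *block $j$*. A subscript $(j)$ restricts a vector, or the rows of a matrix, to that block. A bar restricts it to all $2k$ block coordinates.

Set $\varphi=d^{-2}$ and $\Lambda=d^6$. Choose

$$K,\quad1/\mu,\quad1/\kappa,\quad L,\quad m,\quad\beta,\quad s,\quad1/\gamma\tag{2}$$

as fixed powers of $d$, each with an exponent sufficiently large relative to the earlier ones. For a parameter in this list, say $L$, the symbol $\mathcal O(L^{-a})$ denotes a quantity bounded by $d^{c}L^{-a}$, where $c$ depends only on the earlier exponents. The symbol $\tilde O$ hides powers of $\log d$. Define

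$$\alpha=\frac{\pi}{4\Lambda},\quad h_2=\frac{\alpha}{\beta^2KL^2},\quad\varphi_j=\varphi\Big(1-\frac{j^2}{2k^2}\Big),\quad\psi_j=\mu\Big(1+\frac jk\Big),\quad\tau_{\max}=\frac{\varphi\Lambda}{\mu},$$

$$H_j=\begin{pmatrix}1-\varphi_j&0\\0&1\end{pmatrix},\qquad D_j=\begin{pmatrix}0&\kappa\\\kappa&\psi_j\end{pmatrix},\qquad w^\star=e_0+Le_1+KLe_2,$$

$$H=\operatorname{diag}(m^2,L^{-2},h_2)\oplus\bigoplus_jH_j,\qquad D_0=0\oplus\frac1{L^2}\begin{pmatrix}1&-1/K\\-1/K&-1/K^2\end{pmatrix}\oplus\bigoplus_jD_j,$$

$$D=\beta^2Hw^\star w^{\star\top}H+D_0,\qquad Z=\gamma(sH+D)^{1/2}.$$

The choice of $s$ makes $sH+D$ positive definite. The data $X=\sqrt d\,H^{1/2}$ and $Y=\sqrt d\,H^{-1/2}Z$ have these moments.

Dividing $X$ and $Y$ by $m$ gives the normalization of Theorem 1, with $T_0=m^2\tau_{\max}/\gamma^2$ and $\lambda=\gamma\sqrt s$. We analyze the undivided data, for which the step size satisfies $\eta\le1/(2m^2)$.

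### 4.2 A Flow for the Input Factor

Small targets make $B$ equilibrate before $A$ moves. The remaining error must be small relative to each block, because the blocks will become exponentially small. Put $P=U^\top HU$ and $G=U_0^\top U_0$.

**Proposition 1** (Reduction). *Suppose $\frac34I\preceq G\preceq\frac32I$ and no block of $U_0$ vanishes. Interpolate $U_t$ linearly in the time $\tau=\eta\gamma^2t$. Then $U(\gamma)=U_0+\mathcal O(\gamma)$. For $\gamma\le\tau\le2\tau_{\max}$,*

$$\dot U=\mathcal F(U)+E,\qquad\mathcal F(U)=(I-HUP^{-1}U^\top)DUP^{-1},\tag{3}$$

*where $E=\mathcal O(\gamma^2)$ and $\|E_{(j)}\|=\mathcal O(\gamma^2)\|U_{(j)}\|$. Moreover,*

$$U^\top U=G+\mathcal O(\gamma),\qquad M_t=\lambda\big(H^{1/2}UP^{-1}U^\top+\mathcal O(s^{-1/2})\big).\tag{4}$$

### 4.3 The First Unit Changes the Task of the Second

The large rank-one part of $D$ assigns one hidden unit to $w^\star$. Define

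$$b=P^{-1}U^\top Hw^\star,\qquad w=Ub,\qquad y=U\xi,\qquad v=y_0-y_1/L,$$

where $\xi\in\mathbb R^2$ is a unit vector orthogonal to $b$, chosen continuously. Thus $w$ is the best available approximation to $w^\star$ in the $H$-norm, and $y$ is the input vector of the other unit. Call block $j$ *good* if $|y_{p_j}|\ge1/d$ at time $1/\beta$.

**Proposition 2** (The first phase). *With probability $1-o(1)$, the state at time $1/\beta$ satisfies*

$$w=e_0+Le_1+o(L)e_2+\mathcal O(\beta^{-2}),\qquad|y_1|+|y_2|=o(1),\qquad1/d\le|v|=o(1),$$

*and all but $o(k)$ blocks are good.*

The last coordinate of $w$ is learned slowly and acts as a clock. Let $g(\sigma)=1-2\sigma-\sigma^2$.

**Proposition 3** (Effective equations). *On the event of Proposition 2, restart time at $1/\beta$ and change its speed by a factor $1+o(1)$. For the rest of the run, $v^2+|\bar y|^2=1+o(1)$ and $w=e_0+Le_1+KL\sigma e_2+\mathcal O(\beta^{-2})$, where*

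$$K\dot\sigma=(1+o(1))(1+K^2\sigma^2)^2\Big[\alpha(1-\sigma)+O\big((v^2+L^{-2})/K\big)\Big].\tag{5}$$

*The second unit obeys*

$$\dot v=(g(\sigma)-\rho)v+\mathcal O(1/L),\qquad\rho=g(\sigma)\theta+O(\mu),\qquad\theta=\frac{v^2}{v^2+\bar y^\top\bar H\bar y},\tag{6}$$

*and every good block obeys*

$$\dot y_{(j)}=(D_j-\rho H_j)y_{(j)}+\mathcal O(\beta^{-2})|y_{(j)}|.\tag{7}$$

These equations show the mechanism. Until time about $\Lambda$, we have $g\approx1$, and the feature $v$ occupies the second unit. Each block decays at the rate of its smaller variance, $1-\varphi_j$.

The clock then moves quickly to $\sigma\approx1$, where $g=-2$. Each block regrows at a rate proportional to its larger variance, which is one. Block $j$ therefore returns with an advantage of $e^{\varphi_j\Lambda}$. Its subsequent log-amplitude, up to a common term, is about

$$\varphi_j\Lambda+\psi_j\tau .$$

The first coefficient is a decreasing quadratic in $j$, and the second is increasing and linear. The maximizing index consequently advances through $1,\dots,k$ at constant speed.

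## 5 Discussion and Conclusion

In fixed-feature regression, small adapter rank, random initialization, polynomial conditioning, and small steps together do not imply a concentrated path spectrum. A low target rank does imply one, up to logarithms, for stable and polynomially bounded runs. An explanation of the measured concentration must therefore use some further property of the task or the optimizer.

The lower bound is a worst-case statement with several limits. We prove it only at adapter rank two, and we have not optimized its large polynomial exponents. The target is close to a small multiple of a whitening map, so the loss changes very little across the saved checkpoints. The first checkpoint, at a $d^{-2}$ fraction of the horizon, comes after the initial transient. The mechanism stores information in exponentially small coordinates, and the proof covers neither additive noise nor Adam. Whether the same lower bound holds at other adapter ranks under the standard initialization is not settled here.

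## A Eliminating the Output Factor

*Proof of Proposition 1.* Put $\widehat Z=(sH+D)^{1/2}$, $B_t=\gamma\widehat ZV_t$, and $\Xi_t=V_t-U_tP_t^{-1}$. Then (1) becomes

$$U_{t+1}-U_t=\eta\gamma^2\big(\widehat Z^2V_t-HU_tV_t^\top\widehat Z^2V_t\big),$$

$$\Xi_{t+1}=\Xi_t(I-\eta P_t)+U_tP_t^{-1}-U_{t+1}P_{t+1}^{-1}.$$

When $\Xi_t=0$, the terms containing $s$ cancel, and the first bracket equals $\mathcal F(U_t)$.

Treat the first three coordinates as one more block, so that $H$ and $\widehat Z$ are block diagonal. Let $\chi_t=\max_j\|\Xi_{t,(j)}\|_F/\|U_{t,(j)}\|_F$, so $\chi_0\le2/h_2$. Suppose for now that $\frac12I\preceq U^\top U\preceq2I$ and $\chi_t\le3/h_2$. Write $Q$ for any power of $d$ whose exponent is independent of $\gamma$.

On block $j$, the bracket has norm at most $Q\|U_{(j)}\|$ and differs from $\mathcal F_{(j)}$ by at most $Q\chi_t\|U_{(j)}\|$. Each step thus changes each block by a relative amount at most $Q\eta\gamma^2$. Since $0\preceq I-\eta P_t\preceq(1-\eta h_2/2)I$,

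$$\chi_{t+1}\le(1-\eta h_2/2)\chi_t+Q\eta\gamma^2 .$$

Hence $\chi_t\le e^{-h_2\tau/(2\gamma^2)}\chi_0+\mathcal O(\gamma^2)$, which is $\mathcal O(\gamma^2)$ for $\tau\ge\gamma/2$. Interpolation adds a blockwise relative error of at most $Q\eta\gamma^2$. This proves (3), and $U$ moves by $\mathcal O(\gamma)$ before time $\gamma$.

The identity $U^\top\mathcal F(U)=0$ gives $U^\top U=G+\mathcal O(\gamma)$, so both provisional bounds persist. Finally, the square-root inequality for positive matrices gives $\|\widehat Z-\sqrt sH^{1/2}\|\le\|D\|^{1/2}$. This proves (4). □

## B Proofs for the First Phase

We start the flow at time $\gamma$, which changes its initial point only by $\mathcal O(\gamma)$. Let $u_i\in\mathbb R^2$ be row $i$ of $U$, and put $\Delta=G-I$. With probability $1-o(1)$, all entries of $U_0$ and $\Delta$ are $\tilde O(d^{-1/2})$, and $|u_0(0)|\ge d^{-2/3}$. We assume these bounds throughout.

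### B.1 Fitting the Dominant Target

The residual $R=H(w^\star-w)$ satisfies $U^\top R=0$, and (3) reads

$$\dot U=\beta^2Rb^\top+\mathcal S+E,\qquad\mathcal S=(I-HUP^{-1}U^\top)D_0UP^{-1}.\tag{8}$$

Call a quantity *moderate* if it is bounded by a power of $d$ that depends only on the parameters before $\beta$ in (2). The quantities $P^{-1}$, $b$, $R$, and $\mathcal S$ are moderate whenever

$$U^\top U-u_2u_2^\top\succeq K^{-3}I.\tag{9}$$

**Lemma 1.** *Condition (9) holds on $[0,1/\beta]$. For as long as it holds after time $1/\beta$, every coordinate of $w-w^\star$ except coordinate 2 is $\mathcal O(\beta^{-2})$, and $\dot U$ and $\dot b$ are moderate.*

*Proof.* Define $H^\circ,b^\circ,w^\circ,R^\circ$ by replacing $h_2$ with zero. Under (9), this changes each quantity by $\mathcal O(\beta^{-2})$. Hence $\dot U=\beta^2R^\circ b^{\circ\top}+\text{moderate}$.

Let $\mathcal E=(w^\star-w^\circ)^\top H^\circ(w^\star-w^\circ)$. Since $b^\circ$ minimizes this error,

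$$\frac{d\sqrt{\mathcal E}}{d\tau}=-\beta^2\frac{|b^\circ|^2|R^\circ|^2}{\sqrt{\mathcal E}}+\text{moderate},\qquad\frac{\sqrt{\mathcal E}}L\le|R^\circ|\le m\sqrt{\mathcal E}.\tag{10}$$

Testing the coefficient vector $u_0/|u_0|^2$ gives $\mathcal E(0)\le d^{3/2}$. While $\mathcal E\le d^2$, we have $w_0^\circ=1+O(d/m)$ and therefore $|b^\circ|\ge1/2$. Equation (10) preserves this bound and gives $\sqrt{\mathcal E}=\mathcal O(\beta^{-2})$ from time $1/\beta$ onward.

It follows that $\dot U$ is moderate from then on. So is $\dot b=P^{-1}(\dot U^\top R-U^\top H\dot Ub)$. Finally, $R_2^\circ=0$, so $u_2$ moves by $\mathcal O(1/\beta)$ on $[0,1/\beta]$. This verifies (9) there. □

For the rest of this appendix, we drop the circles and use the fast time $\beta^2\tau\in[0,\beta]$, with derivatives denoted by primes. Then $u_i'=R_ib$ up to an error with integral $\mathcal O(1/\beta)$. We suppress this error, which enters all estimates additively.

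Put $c_i=w_i+R_i$. Expanding $U^\top Ub=U^\top(w+R)$ by rows, and using $\bar w+\bar R=(I-\bar H)\bar w$, gives

$$b=c_0u_0+c_1u_1-\Delta b+\tilde O(|b|/d).\tag{11}$$

The identity $w\cdot R=0$ gives

$$w_0R_0+w_1R_1=\bar w^\top\bar H\bar w\le2|R|^2.\tag{12}$$

Let $b_*=u_0(0)/|u_0(0)|$, and complete it to a positively oriented orthonormal basis $(b_*,\xi_*)$.

### B.2 Learning the High-Variance Coordinate

Consider fast times up to $\sqrt L$. As long as $u_1=\tilde O(d^{-1/2})$, the bound $|b|\le2|w|$ gives $|b|=O(1+|\bar w|)=O(d)$. Also $|R_1|\le d/L$. Hence $u_1$ moves by only $\mathcal O(L^{-1/2})$ during this interval.

Write $\mathcal E=\mathcal E_0+(1-w_1/L)^2$. We have $\mathcal E_0\le2|R|^2$ and $|w_1|=o(1+\sqrt{\mathcal E_0})$. Therefore

$$\mathcal E'\le-\mathcal E_0/4,\qquad\tfrac12\mathcal E_0-O(1/L)\le\mathcal E-1\le2\mathcal E_0+O(1/L).$$

At fast time $\sqrt L$, it follows that $\mathcal E\le1+O(1/L)$ and $\mathcal E_0=O(1/L)$. Thus $w=e_0+\tilde O(d^{-1/2})$, and $u_0=U^\top e_0$ has norm $1+\tilde O(d^{-1/2})$.

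By (12), $R_0\ge-\mathcal O(1/L)$. The total variation of $\log|u_0|$ on this interval is therefore $O(\log d)$. By (11), the angle between $b$ and $u_0$ is $\tilde O(d^{-1/2})$. Since $u_0'=R_0b$, the direction of $u_0$ turns by $\tilde O(d^{-1/2})$ in total. At fast time $\sqrt L$,

$$u_0=b_*+\tilde O(d^{-1/2}),\qquad u_1=u_1(0)+\mathcal O(L^{-1/2}).\tag{13}$$

### B.3 The Controlled Feature Keeps a Seed

We next follow the determinant $\Omega=u_0\wedge u_1$ over fast times $[\sqrt L,\beta]$. Its final value will determine $|v|$.

On this interval, $\mathcal E\le1+O(1/L)$ and $|b|\ge\frac12\max\{1,L(1-\sqrt{\mathcal E})\}$. Changing variables to $\sqrt{\mathcal E}$ in (10) gives

$$\int|b||R|\le2L\int_0^{1+O(1/L)}\frac{dz}{\max\{1,L(1-z)\}}+o(1)=O(\log d),\qquad\int|b||R|^2=O\Big(\frac{\log d}L\Big).\tag{14}$$

We have $\Omega'=b\wedge(R_0u_1-R_1u_0)$. Substituting (11) and using (12) yields

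$$\Omega'=O(|R|^2)\,\Omega-\Delta b\wedge(R_0u_1-R_1u_0)+\tilde O(|b||R|/d).\tag{15}$$

Equations (13)–(15) show that $\Omega=\tilde O(d^{-1/2})$ throughout.

To evaluate the middle term of (15), we first show that $b$ barely turns. Let the subscript $01$ denote the first two rows. Since $|\bar w|=O(1)$, $w_2=o(|b|)$, and $w_0\approx1$, the vector $w_{01}=U_{01}b$ has norm comparable to $|b|$. A unit vector orthogonal to $w_{01}$ is therefore mapped by $U_{01}^\top$ to a vector of norm $O(|\Omega|)$. Splitting $R_{01}$ along and across $w_{01}$, and using (12), gives

$$\|(U_{01}^\top U_{01})'\|=O\big(|R|^2+|\Omega||b||R|\big).$$

Hence $U_{01}^\top U_{01}=b_*b_*^\top+\tilde O(d^{-1/2})$ throughout.

Put $\tilde a=U_{01}b_*$ and $\tilde y=U_{01}\xi_*$. Then $|\tilde a|=1+\tilde O(d^{-1/2})$. Both $\tilde a\cdot\tilde y$ and $\tilde a\wedge\tilde y=\Omega$ are $\tilde O(d^{-1/2})$, so $\tilde y=\tilde O(d^{-1/2})$. Equation (12) gives $c_0,c_1=O(|b|)$. Equation (11) now gives $b/|b|=b_*+\tilde O(d^{-1/2})$, with the sign fixed by continuity.

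Since $\tilde a'=(b\cdot b_*)R_{01}$, the middle term of (15) equals

$$-(\xi_*^\top\Delta b_*)(\tilde a_0\tilde a_1'-\tilde a_1\tilde a_0')+\tilde O(|b||R|/d).$$

The curve $\tilde a$ has length $O(\log d)$. Because $w_0>0$, it stays within $\tilde O(d^{-1/2})$ of the right half of the unit circle. It starts within that distance of $(1,0)$ and, by Lemma 1, ends within that distance of $(0,1)$. Thus

$$\int(\tilde a_0\tilde a_1'-\tilde a_1\tilde a_0')=\pi/2+\tilde O(d^{-1/2}).$$

At the end of the phase,

$$\Omega=\xi_*\cdot u_1(0)-\tfrac\pi2\,\xi_*^\top\Delta b_*+\tilde O(1/d).\tag{16}$$

The row $u_1(0)$ contributes only $\tilde O(1/d)$ to $\Delta$. Given the other rows, the first term of (16) is $\mathcal N(0,1/d)$. Therefore $|\Omega|\ge d^{-2/3}$ with probability $1-o(1)$.

### B.4 The Blocks Keep Their Seeds

*Proof of Proposition 2.* At time $1/\beta$, Lemma 1 and $u_2=\tilde O(d^{-1/2})$ give the stated form of $w$ and $y_2=o(1)$. The vector $a=w/|b|$ equals $e_1+o(1)$, and $a\cdot y=o(1)$. Hence $y_1=o(1)$. Also

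$$|\Omega|=|a_0y_1-a_1y_0|=(1+o(1))|v|,$$

which gives the bounds on $v$. Consequently $|\bar y|=1+o(1)$.

A block row of variance $h\in[1-\varphi,1]$ solves $u'=-hbb^\top u$. Let $\Phi$ be the solution operator for $h=1$, and put $e=u-\Phi u(0)$. Then

$$\tfrac12(|e|^2)'=-(b\cdot e)^2+(1-h)(b\cdot e)(b\cdot u)\le\tfrac14\varphi^2(b\cdot u)^2,\qquad\int(b\cdot u)^2\le|u(0)|^2 .$$

Every block coordinate therefore satisfies $y_i=(\Phi^\top\xi)\cdot u_i(0)+O(d^{-2})$. Since $|\bar y|=1+o(1)$, we have $|\Phi^\top\xi|\ge1/2$.

Strips in the plane have finite VC dimension, so their empirical frequencies converge to their probabilities uniformly (Vapnik & Chervonenkis, 1971). With probability $1-o(1)$, every unit vector thus has inner product at least $4/d$ in absolute value with all but $o(k)$ of the rows $u_{p_j}(0)$. Apply this to the direction of $\Phi^\top\xi$. □

## C Proof of the Effective Equations

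We return to the time $\tau$ and the original $b,w,R$. Assume (9), $|w_2|\le2KL$, and $v^2+|\bar y|^2\ge1/2$. These conditions hold at time $1/\beta$, and we verify at the end that they persist. By Lemma 1, $U\dot\xi$ is a moderate multiple of $w$.

### C.1 Coordinates for the Two Units

Let $\omega=e_2-U(U^\top U)^{-1}u_2$ be the component of $e_2$ orthogonal to the column space of $U$. Its coordinate

$$\omega_2=\frac{\det(U^\top U-u_2u_2^\top)}{\det(U^\top U)}$$

has a moderate reciprocal by (9). Define $\sigma$ by

$$\omega\cdot(e_0+Le_1+KL\sigma e_2)=0.\tag{17}$$

Since $\omega\cdot w=0$, Lemma 1 gives $w=e_0+Le_1+KL\sigma e_2+\mathcal O(\beta^{-2})$.

Put $\nu=\xi^\top P^{-1}\xi$, $x=UP^{-1}\xi/\nu$, and $\rho=\nu\,x^\top D_0x$. Then $x=y-\vartheta w$ for a scalar $\vartheta$, and

$$x^\top Hw=0,\qquad x^\top Hx=1/\nu,\qquad P^{-1}=\nu(\xi-\vartheta b)(\xi-\vartheta b)^\top+\frac{bb^\top}{w^\top Hw}.\tag{18}$$

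The variance $m^2$ of coordinate zero forces $\vartheta=y_0+\mathcal O(m^{-2})$. Up to errors $\mathcal O(m^{-2})$,

$$x_0=0,\qquad x_1=-Lv,\qquad x_2=y_2-KL\sigma y_0=-KL\sigma v+O(K),\qquad\bar x=\bar y.\tag{19}$$

Substitution gives

$$1/\nu=v^2+\bar y^\top\bar H\bar y+\mathcal O(m^{-2}),\qquad x^\top D_0x=g(\sigma)v^2+\bar y^\top\bar D\bar y+O(1/L).\tag{20}$$

Since $\|\bar D\|=O(\mu)$, this proves the formula for $\rho$ in (6).

### C.2 The Second Unit

Multiplying (8) by $\xi$ removes its large term:

$$\dot y=\nu f+U\dot\xi+E\xi,\qquad f=D_0x-\rho Hx-\frac{w^\top D_0x}{w^\top Hw}Hw.\tag{21}$$

The identity $w\cdot f=0$ determines $f_0$. Using $(D_0w)_1=(1-\sigma)/L$ and $(D_0w)_2=-(1+\sigma)/(KL)$, we obtain

$$f_0=\frac{(1+\sigma)x_2}{KL}-\frac{(1-\sigma-\rho)x_1}{L}+\mathcal O(m^{-2}),\qquad f_1=O(1/L).\tag{22}$$

By (19), $f_0=(g-\rho)v+O(1/L)$. The term $U\dot\xi$ contributes only $\mathcal O(\beta^{-2})$ to $\dot v$, because $w_0-w_1/L=\mathcal O(\beta^{-2})$. Hence

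$$\dot v=\nu(g-\rho)v+\mathcal O(1/L).$$

The blocks need a relative error bound. For $a=w/|b|$, equation (8) gives

$$\dot a_{(j)}=-\beta^2|b|^2H_ja_{(j)}+\text{moderate}\cdot\|U_{(j)}\|,\qquad\dot y_{(j)}=\text{moderate}\cdot\|U_{(j)}\|.\tag{23}$$

Once the ratio $|a_{(j)}|/|y_{(j)}|$ is at most one, it falls to $\mathcal O(\beta^{-2})$ within time $1/\beta$ and stays there. For a good block, it is already that small at time $1/\beta$. Equation (21) then gives

$$\dot y_{(j)}=\nu(D_j-\rho H_j)y_{(j)}+\mathcal O(\beta^{-2})|y_{(j)}|.\tag{24}$$

We record two facts about the other blocks. First, (24) always holds with absolute error $\mathcal O(\beta^{-2})$. Second, by (23), the norm of such a block decays at a rate of order at least $\beta^2$ while the ratio exceeds one. It changes by a factor $1+o(1)$ in the next $1/\beta$ units of time, and (24) holds from then on.

By (20), the leading terms in the derivative of $v^2+|\bar y|^2$ cancel, leaving $\mathcal O(1/L)$. Thus

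$$v^2+|\bar y|^2=1+o(1),\qquad\nu=1+o(1),\qquad|y_1|+|y_2|=o(1).\tag{25}$$

The last estimate uses $|y|^2=\xi^\top G\xi+o(1)$.

### C.3 The Clock

Differentiate (17) and $\omega\cdot w=0$. Since $\dot\omega$ is moderate, $U^\top\omega=0$, and $U^\top\dot U=U^\top E$,

$$\omega_2KL\dot\sigma=\omega\cdot\dot w+\mathcal O(\beta^{-2})=(\dot Ub)_2+\mathcal O(\beta^{-2}).$$

Equations (8) and (18) give

$$(\dot Ub)_2=|b|^2\Big[\frac{\alpha(1-\sigma)}L-\nu\vartheta(D_0x)_2+\mathcal O(m^{-2})\Big].$$

By (19), $\vartheta=O(|v|+1/L)$ and $(D_0x)_2=O(|v|+1/L)/(KL)$. Also $|b|^2=(1+o(1))L^2(1+K^2\sigma^2)$.

To compute $\omega_2$, delete coordinate 2 from $a$ and $y$. The first resulting vector is $(e_0+Le_1)/|b|+\mathcal O(\beta^{-2})$. The squared distance of the second from its span is $(1+o(1))(v^2+|\bar y|^2)$. Their Gram determinant gives

$$\omega_2=\frac{1+o(1)}{1+K^2\sigma^2}.\tag{26}$$

These estimates prove (5).

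Initially $K\sigma=o(1)$, and $1/K=o(\alpha)$. Equation (5) therefore keeps $\sigma$ in $[-1/K,1.1]$. Together with (25) and (26), this keeps all three provisional conditions strict. They hold for the whole run by continuity.

Finally, measure time by $\int\nu\,d\tau$. This removes $\nu$ from the equations for $v$ and $y_{(j)}$, preserves the form of (5), and proves Proposition 3. □

## D The Cascade and Its Spectrum

We use the time variable of Proposition 3, still denoted by $\tau$. Put $W(\tau)=\int_0^\tau\rho$.

### D.1 The Switch

Let $\tau_*$ be the time at which $\sigma=1/5$. We have $\int_0^\infty(1+z^2)^{-2}dz=\pi/4=\alpha\Lambda$. By (5), $K\sigma$ reaches $d$ at time $(1+o(1))\Lambda$, and $g=1+o(1)$ until then.

Reaching $\tau_*$ takes a further $O(\Lambda/d^3)$. Reaching $\sigma=0.9$ from there takes $O(\Lambda/K^3)<1$, and $\sigma$ then stays in $[0.9,1.1]$. Thus

$$g\ge\tfrac12\quad(\tau\le\tau_*),\qquad g\le-1\quad(\tau\ge\tau_*+1),\qquad|g|\le3\quad\text{always}.$$

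Before $\tau_*$, equation (6) keeps $|v|\ge1/(2d)$ and gives $(\log|v|)^{\boldsymbol\cdot}=g(1-\theta)+O(\mu)$. Hence $\int_0^{\tau_*}g(1-\theta)=O(\log d)$, and

$$W_*:=W(\tau_*)=(1+o(1))\Lambda.\tag{27}$$

### D.2 The Amplitude of Each Block

For a good block, put $\zeta=(\zeta_1,\zeta_2)=e^{W-\psi_j\tau}y_{(j)}$ and $\varrho=\varphi_j\rho-\psi_j$. Equation (7) becomes

$$\dot\zeta=\left[\begin{pmatrix}\varrho&\kappa\\\kappa&0\end{pmatrix}+O(\kappa^2)\right]\zeta.\tag{28}$$

Here $|\varrho|\le1$. Moreover, $\varrho\ge-O(\mu)$ before $\tau_*$ and $\varrho\le-\mu/2$ after $\tau_*+1$. The integral of the positive part of $\varrho$ is therefore at most $\varphi_jW_*+O(1)$. Since $\kappa\tau_{\max}=o(1)$,

$$\log|y_{(j)}|\le\varphi_jW_*+\psi_j\tau-W+O(1).\tag{29}$$

By the second fact recorded after (24), this upper bound also holds for blocks that are not good.

For the lower bound, change signs so that $\zeta_1(0)\ge1/d$. On $[0,\tau_*]$, the ratio $z=|\zeta_2|/\zeta_1$ satisfies

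$$\dot z\le O(\mu)z+2\kappa(1+z)^2,\qquad z(0)\le2d .$$

It stays below $3d$, so $(\log\zeta_1)^{\boldsymbol\cdot}=\varrho+O(\kappa d)$. Consequently $\zeta_1\ge e^{\varphi_jW_*}/(6d)$ on $[\tau_*-1,\tau_*]$. Integrating the second row of (28), with $\varphi_jW_*\ge d^4/3$, gives

$$\zeta_2(\tau_*)\ge d^{-O(1)}e^{\varphi_jW_*}>1 .$$

Both off-diagonal entries in (28) are positive, so the positive quadrant is invariant. After $\tau_*$, the coordinate $\zeta_2$ never falls below half of any earlier value. Hence, for $\tau\ge\tau_*$,

$$\log|y_{q_j}|\ge\varphi_jW_*+\psi_j\tau-W-O(\log d).\tag{30}$$

After $\tau_*+1$, we also have $\dot\zeta_1\le-\mu\zeta_1/3+2\kappa\zeta_2$. This gives

$$\frac{|y_{p_j}|}{|y_{q_j}|}\le d^{O(1)}e^{-\mu(\tau-\tau_*)/3}+O(\kappa/\mu).\tag{31}$$

### D.3 The Auxiliary Coordinates Disappear

We must check that the large entries of $w$ do not dominate the update. Since $|y_{q_j}|\le2$, equation (30) implies $W\ge0$ after $\tau_*$. After $\tau_*+1$, we have $\rho\le-\theta+O(\mu)$. Therefore

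$$\int_{\tau_*+1}^{\tau}\theta=O(\Lambda)$$

throughout the run.

The growth rate of $v$ in (6) is then at most $-(1-\theta)+O(\mu)$. Its solution operator over any interval of length $\tau'$ is at most $\exp\big(O(\mu\tau')-(\tau'-O(\Lambda))_+\big)$. Variation of constants gives

$$v=\mathcal O(1/L),\qquad\rho=O(\mu)\qquad(\tau\ge d\Lambda).$$

By (5), both $1-\sigma$ and $\dot\sigma$ are $\mathcal O(L^{-2})$ for $\tau\ge2d\Lambda$.

Put $\tilde x=y_2-KL\sigma y_0$, which equals $x_2$ up to $\mathcal O(m^{-2})$. The term $U\dot\xi$ contributes only $\mathcal O(\beta^{-2})$ to its derivative. Also $y_0=\mathcal O(1/L)$ and $f_2=O(1/L)$. Equations (21) and (22) give

$$\dot{\tilde x}=-2\tilde x-K\rho x_1+\mathcal O(1/L),\qquad x_1=y_1-\frac{y_2-\tilde x}{K\sigma}+\mathcal O(m^{-2}).$$

Thus $\tilde x=O(K\mu)=o(1)$ for $\tau\ge3d\Lambda$. By (25), $x_1=o(1)$ as well. We conclude that

$$x=\bar y+o(1),\qquad|\bar y|=1+o(1)\qquad(\tau\ge3d\Lambda).\tag{32}$$

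### D.4 Proof of Theorem 1

The checkpoints have spacing $(1+o(1))\tau_{\max}/d^2$. All of them come after $3d\Lambda$ and satisfy $\mu\tau\ge d^2/2$. Equations (31) and (32) therefore apply with vanishing errors.

Define the $H$-orthonormal vectors $x^{(1)}=w/\sqrt{w^\top Hw}$ and $x^{(2)}=\sqrt\nu\,x$. By (4) and (18),

$$M_t=\lambda\Big(\sum_{i=1}^2H^{1/2}x^{(i)}x^{(i)\top}+\mathcal O(s^{-1/2})\Big),\qquad|x^{(1)}|=\mathcal O(1/m),\qquad x^{(2)}=\bar y+o(1).\tag{33}$$

In particular, $M_t^\top M_t/\lambda^2=\bar y\bar y^\top+o(1)$ in trace norm.

*Part 1.* Put $J(\tau)=k\mu\tau/(\varphi W_*)$. Completing the square gives

$$\varphi_jW_*+\psi_j\tau=\text{a term independent of }j\;-\;\frac{\varphi W_*}{2k^2}(j-J)^2 .$$

Suppose block $j$ is good and $|J-j|\le1/2-1/d$. This expression then exceeds its value at every other index by at least $\varphi W_*/(k^2d)\ge d$. Equations (29)–(32) imply $\bar y=\pm q_j+o(1)$.

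By (27), $J$ advances by $(1+o(1))k/\ell$ between consecutive checkpoints. Part 1 follows because all but $o(k)$ blocks are good.

*Part 2.* Part 1 gives, in trace norm,

$$\frac1{\ell\lambda^2}\sum_iM_{t_i}^\top M_{t_i}=\frac1k\sum_{j=1}^kq_jq_j^\top+o(1).$$

The best subspace of dimension $k'\le k$ therefore leaves a fraction $1-k'/k+o(1)$ of the energy. Since $|\Pi_0q_j|=\tilde O(d^{-1/2})$, the same statement holds for the hidden path.

*Part 3.* We have $\mathcal L(0)-\mathcal L(M)=\langle Z,M\rangle-\frac12\|MH^{1/2}\|_F^2$ and $Z=\lambda(H^{1/2}+\mathcal O(s^{-1/2}))$. For any orthogonal projector $\Pi$, equation (33) yields

$$\frac{\mathcal L(0)-\mathcal L(M_t\Pi)}{\lambda^2}=1-\frac12\sum_{i=1}^2\big|H^{1/2}(I-\Pi)x^{(i)}\big|^2+o(1).$$

This equals $1+o(1)$ when $\Pi=I$.

If $\dim S=o(d)$, then $|\Pi_Sq_j|=o(1)$ for all but $o(k)$ indices. At the checkpoints assigned to those indices in Part 1, the $q_j$ coordinate of $(I-\Pi_S)x^{(2)}$ has magnitude $1-o(1)$. That coordinate has variance one, so the right side is at most $1/2+o(1)$. □

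## E Proofs for the Target-Rank Bound

*Proof of Theorem 2.* Rescale so that $\|H\|=1$, and define the matrix polynomials

$$\Psi_{i,t}(z)=(I-z\eta_iB_i^\top B_i)\cdots(I-z\eta_{t-1}B_{t-1}^\top B_{t-1}).$$

Let $\Pi_z$ be the spectral projectors of $H$. Unrolling (1) gives

$$U_t=\sum_z\Pi_z\Big[U_0\Psi_{0,t}(z)+\sum_{i<t}\eta_iZ^\top B_i\Psi_{i+1,t}(z)\Big].\tag{34}$$

Each factor of $\Psi_{i,t}$ is normal, with eigenvalues $1-z\varsigma$ for $\varsigma\in[0,1]$. Hence $\|\Psi_{i,t}(z)\|\le1$ on the complex disk $|z-1|\le1$, and $\|\Psi_{i,t}(z)\|\le e$ on $|z|\le1/T$.

Put $j_0=\lceil\log_2(3T)\rceil$. Partition $[0,1]$ into $[0,2^{-j_0}]$ and the intervals $(2^{-j-1},2^{-j}]$ for $0\le j<j_0$. Expand at zero on the first interval and at the midpoint on each other interval. In each case, the interval lies within one third of the radius of a disk on which the preceding bounds hold. By Cauchy's estimate, $p=\lceil\log_3(5/\delta)\rceil$ Taylor terms approximate every $\Psi_{i,t}$ to operator error $\delta$.

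Let $S$ be the span of the vectors $H^i\mathbf 1_{\mathcal I}(H)u$. Here $0\le i<p$, the set $\mathcal I$ is an interval of the partition, and $u$ is a column of $U_0$ or $Z^\top$. This space contains the columns of $U_0$ and has dimension at most $(r+r_\star)p(j_0+1)$.

Replacing each $\Psi_{i,t}$ in (34) by its piecewise Taylor polynomial gives a matrix with columns in $S$. The spectral projectors are orthogonal, so the Frobenius error is at most $\delta\Gamma$. □

*Proof of Corollary 1.* For the upper bound, take $\delta=d^{-O(1)}$ in Theorem 2. Since $S$ contains the initial row space, the error bound applies to both paths.

For the lower bound, take the normalized dataset of Theorem 1 in dimension $r_\star$. Append $d-r_\star$ zero features and multiply the targets by $\varsigma^2=r_\star/d$. Let $A_t^{\rm act}$ be $A_t$ with the appended columns set to zero. Those columns of $A_t$ never change.

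The pair $(A_t^{\rm act}/\varsigma,B_t/\varsigma)$ follows the run of Theorem 1, with its standard initialization and step size $\varsigma^2\eta$. The hidden map is

$$B_t(A_t^{\rm act}-A_0^{\rm act})(I-\Pi_0).$$

Its stack differs from the stack of $B_tA_t^{\rm act}$ by a matrix of rank at most four. Its norm is at most $2+o(1)$ times the norm of that stack, because $A_t^{\rm act}/\varsigma$ has nearly orthonormal rows.

A rank-$k'$ approximation of the hidden path with relative error $\varepsilon$ therefore gives a rank-$(k'+4)$ approximation of the active path with relative error $2\varepsilon+o(1)$. Part 2 of Theorem 1 gives the stated bound. The same rank comparison shows that the hidden stack has at least inverse-polynomial norm. The horizon is polynomial and Appendix A gives $B_t=\mathcal O(\gamma)$, so the run is stable and polynomially bounded. □
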